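# A Short Proof of the Upper Bound for Constrained Best Arm Identification in Grouped Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a grouped bandit, an arm is a bundle of attributes, and it is feasible when no attribute has a mean reward below a given threshold. Dharod, Sravani, Heda, and Moharir showed that their policy, CSS-LUCB, finds the best feasible arm with probability at least $1-\delta$ in $O(H_{\rm id}\ln(H_{\rm id}/\delta))$ pulls, where $H_{\rm id}$ is a hardness index. We give a one-page proof whose only outside input is Hoeffding's inequality. It treats all types of arms together and needs no separate argument for infeasible instances. It also gives the bound in terms of an index that is at most $2H_{\rm id}$ and can be arbitrarily smaller.

## I. Introduction

A traveller comparing hotels may see separate ratings for the rooms, the food, and the staff. A sensible rule is to discard every hotel that is poor in some respect and to choose the best average among the rest. When the ratings must be learned from noisy reviews, one wants to know how many reviews this takes.

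Dharod et al. [1] model this question as best arm identification in a grouped bandit, in the fixed confidence setting. Their main result [1, Theorem 2] bounds the sample complexity of a policy called CSS-LUCB. We give a simpler proof of that result. Their lower bound is a separate statement, which we neither use nor reprove.

### A. Our Contributions

We assign a single gap to each arm and prove one deterministic fact: while the confidence intervals are valid, every sampling round pulls an arm whose interval is at least as wide as its gap. Counting these pulls gives the theorem.

The gaps are chosen so that the constraint creates no extra cases. If a pulled arm other than the best arm has a narrow interval, that interval lies below the optimal mean, whether or not the arm is feasible. But one of the pulled arms has the largest upper confidence bound among the candidates. If all pulled intervals are narrow, that arm must therefore be the best arm, and the policy stops.

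The proof has explicit constants and covers any number of attributes.

### B. Related Work

CSS-LUCB descends from LUCB [3] through the variance-constrained policy of Hou, Tan, and Zhong [2]. The closest proofs are those in [1] and [2]. They classify arms by the position of their intervals relative to the threshold and to a separator between the means. A nested case analysis over these classes [2, Lemma 3], which [1] invokes, shows that some pulled arm is undecided. The proof in [1] continues with four tail estimates, an integral bound, a separate treatment of four types of arms, and a union bound over a window of rounds. We need none of these steps.

Several of our ingredients are standard. Fixing one good event and then counting pulls is the method of [4]–[6]. Those analyses have no feasibility constraint, and they show, by excluding cases, that a pulled interval contains a separator. Comparing the largest upper confidence bound with the optimal mean is the optimism argument behind UCB [7]. Our contribution is Lemma 2, in which this comparison replaces the constrained case analysis.

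Katz-Samuels and Scott [8] and Cai and Kandasamy [9] analyze other LUCB-type policies under feasibility constraints. Charging an arm for the cheaper of the two ways of rejecting it is common to [1], [2], [8], [9]. The complexity measures in [8], [9] also reflect that the best arm need not be separated from a clearly infeasible arm, as ours does. The fixed budget version of the grouped problem is studied in [10].

## II. Problem Setting

We have $N\ge2$ arms with $M\ge1$ attributes each. Attribute $j$ of arm $i$ produces i.i.d. rewards in $[0,1]$ with mean $\mu_{ij}$, independently of all other attributes. Given a threshold $\mu_{\rm TH}\in[0,1]$, put

$$
\mu_i:=\frac1M\sum_{j=1}^M\mu_{ij},\qquad m_i:=\min_j\mu_{ij},\qquad \mathcal F:=\{i:m_i\ge\mu_{\rm TH}\}.
$$

The arms in $\mathcal F$ are *feasible*. If $\mathcal F\neq\emptyset$, the *best arm* $i^\star$ maximizes $\mu_i$ over $\mathcal F$, and we write $\mu^\star:=\mu_{i^\star}$. As in [1], this arm is assumed to be unique. We also take $m_{i^\star}>\mu_{\rm TH}$, since otherwise the hardness index is infinite. If $\mathcal F=\emptyset$, we put $\mu^\star:=-\infty$ and regard "$i\ne i^\star$" as true for every arm.

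A policy receives a confidence parameter $\delta\in(0,1)$. It *succeeds* if it stops and either returns $i^\star$ or correctly reports that $\mathcal F=\emptyset$.

## III. The Algorithm: Confidence Set Sampling

We recall CSS-LUCB from [1]. The policy samples all $M$ attributes of any arm it selects, and we call this a *pull* of the arm. It pulls each arm once and then runs in rounds $t=NM+1,NM+2,\dots$.

Let $T_i(t)$ be the number of pulls of arm $i$ before round $t$, so that $1\le T_i(t)\le t$. Let $\hat\mu_{ij}(t)$ be the empirical mean of attribute $j$ of arm $i$, and let $\hat\mu_i(t)$ be the average of these over $j$. The confidence radius is

$$
\alpha_i(t):=\sqrt{\frac{\beta(t)}{2T_i(t)}},\qquad\text{where}\quad \beta(t):=\ln\frac{4NMt^4}{\delta}.
$$

We omit the argument $t$ when the round is fixed. The confidence intervals are

$$
[L_{ij},U_{ij}]:=[\hat\mu_{ij}-\alpha_i,\ \hat\mu_{ij}+\alpha_i],\qquad
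[L_i,U_i]:=[\hat\mu_i-\alpha_i,\ \hat\mu_i+\alpha_i].
$$

The arms that may be feasible, and those certified to be feasible, form the sets

$$
\mathcal F_t:=\{i:\min_jU_{ij}\ge\mu_{\rm TH}\},\qquad
\mathcal F_{Pt}:=\{i:\min_jL_{ij}\ge\mu_{\rm TH}\}.
$$

### A. Sampling Criteria

Let $i_t$ maximize $\hat\mu_i$ over $\mathcal F_t$, and let $c_t$ maximize $U_i$ over $\mathcal F_t\setminus\{i_t\}$, with ties broken arbitrarily. Unless it stops, the policy pulls both arms, or only $i_t$ if $|\mathcal F_t|=1$. We call such a round a *sampling round*.

### B. Stopping Criteria

If $\mathcal F_t=\emptyset$, the policy stops and reports that no arm is feasible. It stops and returns $i_t$ if

$$
i_t\in\mathcal F_{Pt}\quad\text{and}\quad L_{i_t}>U_{c_t}, \tag{1}
$$

where the second condition is void when $|\mathcal F_t|=1$.

*Remark 1.* In [1], this rule is written as $\mathcal F_t\cap\mathcal P_t=\emptyset$. Here $\mathcal P_t$ is the set of all arms if $\mathcal F_{Pt}=\emptyset$. Otherwise $\mathcal P_t=\{i\ne i_t^\star:U_i\ge L_{i_t^\star}\}$, where $i_t^\star$ maximizes $\hat\mu_i$ over $\mathcal F_{Pt}$. The two forms agree, because an arm of $\mathcal F_{Pt}$ whose interval lies strictly above those of all other arms of $\mathcal F_t$ equals both $i_t$ and $i_t^\star$.

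We have corrected two misprints in the definition of $\mathcal P_t$ in [1], following the original in [2]. The printed version branches on the unknown set $\mathcal F$. It also omits "$i\neq i_t^\star$", without which no arm could ever be returned.

## IV. Analytical Performance Guarantees

We first recall the hardness index of [1]. The suboptimal arms form the set $\mathcal S:=\{i:\mu_i<\mu^\star\}$. The risky arms, all of which are infeasible, form the set $\mathcal R:=\{i\ne i^\star:\mu_i\ge\mu^\star\}$. Put $\Delta_i:=\mu^\star-\mu_i$ for $i\in\mathcal S$, and $\Delta_{i^\star}:=\min_{i\in\mathcal S}\Delta_i$, with $\min\emptyset=\infty$. With $\Delta_i^{\rm attr}:=|m_i-\mu_{\rm TH}|$,

$$
H_{\rm id}:=\frac1{\min\{\frac{\Delta_{i^\star}}2,\Delta_{i^\star}^{\rm attr}\}^2}
+\sum_{i\in\mathcal S\cap\mathcal F}\frac1{(\frac{\Delta_i}2)^2}
+\sum_{i\in\mathcal R}\frac1{(\Delta_i^{\rm attr})^2}
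+\sum_{i\in\mathcal S\setminus\mathcal F}\frac1{\max\{\frac{\Delta_i}2,\Delta_i^{\rm attr}\}^2}.
$$

The first term is absent when $\mathcal F=\emptyset$.

We work instead with the *gaps*

$$
g_i:=\max\Big\{\frac{\mu^\star-\mu_i}2,\ \mu_{\rm TH}-m_i\Big\}\quad(i\ne i^\star),\qquad
g_{i^\star}:=\min\Big\{m_{i^\star}-\mu_{\rm TH},\ \min_{i\ne i^\star}g_i\Big\}, \tag{2}
$$

which lie in $(0,1]$, and with the index $H:=\sum_{i=1}^N g_i^{-2}$.

For $i\neq i^\star$, the number $g_i^{-2}$ is exactly the term of arm $i$ in $H_{\rm id}$. Indeed, the first entry of the maximum is nonpositive on $\mathcal R$, and the second is nonpositive on $\mathcal F$. The number $g_{i^\star}^{-2}$ equals either one of these terms or $(\Delta_{i^\star}^{\rm attr})^{-2}$, so it is at most $H_{\rm id}$. Since each index is a sum of $N$ terms that are at least $1$,

$$
N\le H\le 2H_{\rm id}\qquad\text{and}\qquad N\le H_{\rm id}. \tag{3}
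$$

**Theorem 1 (Upper bound).** *With probability at least $1-\delta$, CSS-LUCB succeeds after at most*

$$
20H\ln\frac{60NMH}{\delta}
$$

*sampling rounds. In particular, it then uses $O\big(H_{\rm id}\ln\frac{MH_{\rm id}}\delta\big)$ pulls, which is $O\big(H_{\rm id}\ln\frac{H_{\rm id}}\delta\big)$ when $M\le N$. The implied constants are absolute.*

The proof is given in the appendix.

*Remark 2.* The last bound is Theorem 2 of [1]. That theorem is worded in terms of "samples", but its proof counts rounds and assumes $N\ge 2$ and $M\le N$. The number of individual attribute rewards is $M$ times the number of pulls, so for fixed $M$ it is also $O(H_{\rm id}\ln(H_{\rm id}/\delta))$.

For this policy, the dependence on $M$ cannot be improved in either unit. Let $\mu_{\rm TH}=1/2$, let all rewards of arm 1 equal $1$, and let all other rewards equal $0$. Then $H_{\rm id}=4N$, and stopping requires $\alpha_i<1$ for every arm. This takes more than $\frac N2\ln\frac{4NM}\delta=\frac18H_{\rm id}\ln\frac{MH_{\rm id}}\delta$ pulls.

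*Remark 3.* The index $H$ can be much smaller than $H_{\rm id}$. Take $\mu_{\rm TH}=0.3$ and two arms with attribute means $(0.5+\epsilon,\,0.5+\epsilon)$ and $(0,1)$, where $0<\epsilon\le 0.1$. Then $H<37$, whereas $H_{\rm id}\ge4/\epsilon^2$.

## Appendix: Proof of the Upper Bound

We use Hoeffding's inequality [11]: the average of $s$ i.i.d. random variables in $[0,1]$ differs from its mean by more than $x>0$ with probability at most $2e^{-2sx^2}$.

Let $E$ be the event that, in every round, $\mu_{ij}\in[L_{ij},U_{ij}]$ and $\mu_i\in[L_i,U_i]$ for all $i,j$. On $E$, each confidence bound of arm $i$ is within $2\alpha_i$ of the mean it estimates, and

$$
\mathcal F_{Pt}\subseteq\mathcal F\subseteq\mathcal F_t. \tag{4}
$$

**Lemma 1.** $\mathbb P[E]\ge1-\delta$.

*Proof.* Draw an infinite reward sequence for each attribute in advance, and let the pulls reveal it in order. Suppose that, for all $i,j$ and $s\ge 1$, the average of the first $s$ rewards of attribute $j$ of arm $i$ is within $\sqrt{\beta(s)/(2s)}$ of $\mu_{ij}$. By Hoeffding's inequality, this fails with probability at most

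$$
NM\sum_{s\ge1}2e^{-\beta(s)}=\frac\delta2\sum_{s\ge1}s^{-4}<\delta.
$$

Taking $s=T_i(t)\le t$ gives $|\hat\mu_{ij}-\mu_{ij}|\le\alpha_i$ in every round. Averaging over $j$ gives $|\hat\mu_i-\mu_i|\le\alpha_i$. ∎

**Lemma 2.** *On $E$, every sampling round pulls an arm $i$ with $2\alpha_i\ge g_i$.*

*Proof.* Suppose that $2\alpha_i<g_i$ for every arm $i$ pulled in a sampling round $t$.

A pulled arm $i\ne i^\star$ lies in $\mathcal F_t$, so $\mu_{\rm TH}\le\min_jU_{ij}<m_i+g_i$. The maximum in (2) is therefore attained by its first entry. Thus $\mu^\star=\mu_i+2g_i$ is finite, and

$$
U_i<\mu_i+g_i=\mu^\star-g_i\le\mu^\star-g_{i^\star}. \tag{5}
$$

Since at least one arm is pulled, it follows that $i^\star$ exists. By (4), it lies in $\mathcal F_t$.

By the choice of $c_t$, some pulled arm maximizes $U_i$ over $\mathcal F_t$. Its upper bound is at least $U_{i^\star}\ge\mu^\star$, so by (5) this arm is $i^\star$. Hence $2\alpha_{i^\star}<g_{i^\star}$, which gives

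$$
L_{i^\star}>\mu^\star-g_{i^\star}\qquad\text{and}\qquad \min_jL_{i^\star j}>m_{i^\star}-g_{i^\star}\ge\mu_{\rm TH}.
$$

So $i^\star\in\mathcal F_{Pt}$, and by (5) its interval lies strictly above that of the other pulled arm, if there is one. In particular, $i^\star$ has the larger empirical mean. Therefore $i_t=i^\star$ and (1) holds. The policy stops in round $t$, a contradiction. ∎

*Proof of Theorem 1.* By Lemma 1, it suffices to argue on $E$.

**Correctness.** If the policy stops with $\mathcal F_t=\emptyset$, then $\mathcal F=\emptyset$ by (4). If it stops by (1), then (4) shows that $i_t$ is feasible and that every other feasible arm $i$ satisfies $\mu_i\le U_i\le U_{c_t}<L_{i_t}\le\mu_{i_t}$. Hence $i_t=i^\star$.

**Termination.** Suppose that the first $n\ge1$ rounds are sampling rounds. Charge each of them to an arm given by Lemma 2. If round $t$ is charged to arm $i$, then $2\alpha_i\ge g_i$, and so

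$$
T_i(t)\le \frac{2\beta(t)}{g_i^{2}}\le \frac{2\beta(NM+n)}{g_i^{2}}.
$$

The rounds charged to arm $i$ have distinct positive integer values of $T_i(t)$, so the right-hand side also bounds their number. Summing over the arms,

$$
n\le2H\beta(NM+n)\overset{(a)}{\le}10H\ln\frac{3NMn}\delta\overset{(b)}{\le}\frac n2+10H\ln\frac{60NMH}\delta.
$$

Step (a) uses $4NM(NM+n)^4\le4NM(2NMn)^4\le(3NMn)^5$ and $\delta<1$. Step (b) uses $\ln x\le x$ with $x=n/(20H)$. Thus $n\le20H\ln(60NMH/\delta)$, and the policy stops after at most this many sampling rounds.

Finally, there are $N$ initial pulls and at most two pulls per round. By (3), their total is at most

$$
H_{\rm id}+80H_{\rm id}\ln\frac{120MH_{\rm id}^2}\delta.
$$

Since $H_{\rm id}\ge N\ge2$, this is $O(H_{\rm id}\ln(MH_{\rm id}/\delta))$. If $M\le N$, then $M\le H_{\rm id}$, and the total is $O(H_{\rm id}\ln(H_{\rm id}/\delta))$. ∎

## References

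[1] S. Dharod, M. P. Sravani, S. Heda, and S. Moharir, "Constrained best arm identification in grouped bandits," arXiv:2412.08031, 2024.

[2] Y. Hou, V. Y. F. Tan, and Z. Zhong, "Almost optimal variance-constrained best arm identification," *IEEE Transactions on Information Theory*, 2023. arXiv:2201.10142.

[3] S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone, "PAC subset selection in stochastic multi-armed bandits," in *Proc. ICML*, 2012, pp. 655–662.

[4] E. Kaufmann and S. Kalyanakrishnan, "Information complexity in bandit subset selection," in *Proc. COLT*, 2013.

[5] K. Jamieson and R. Nowak, "Best-arm identification algorithms for multi-armed bandits in the fixed confidence setting," in *Proc. CISS*, 2014.

[6] R. Huang, M. M. Ajallooeian, C. Szepesvári, and M. Müller, "Structured best arm identification with fixed confidence," in *Proc. ALT*, 2017. arXiv:1706.05198.

[7] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

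[8] J. Katz-Samuels and C. Scott, "Top feasible arm identification," in *Proc. AISTATS*, 2019, pp. 1593–1601.

[9] T. Cai and K. Kandasamy, "Constrained best arm identification with tests for feasibility," arXiv:2511.09808, 2025.

[10] R. Mukherjee and S. Moharir, "Fixed-budget constrained best arm identification in grouped bandits," arXiv:2603.04007, 2026.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.
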